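# Adversarially Robust Imitation without a Robust Expert: A Tight Reduction to Robust Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** The guarantee of Adversarially Robust Imitation Learning (ARIL) requires an expert whose actions no attack can change. We study robust imitation of an arbitrary expert when the dynamics and the attack class are known but the reward is not. The reward lies in a bounded, convex, symmetric and compact class. Suppose that each reward, if it were revealed, could be optimized to within $\beta$ under every attack. We prove that one student then matches the expert's unattacked return, for all rewards and attacks at once, up to $O(\inf_m\{\mathfrak R_m+m\beta\})$. Here $\mathfrak R_m$ is the dual Rademacher complexity of the class. In the worst case over environments, this rate is optimal for every such class that is at least two-dimensional modulo constants. Robust imitation therefore reduces to robust reinforcement learning exactly when the reward class is statistically learnable. For contractive systems in an $n$-dimensional unit ball, with $2^{O(n)}$ actions and Lipschitz rewards, attacks of size $\epsilon$ cost $O(\sqrt{n\epsilon})$ per step at every horizon. This is optimal in the worst case over norms.

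**Keywords:** Imitation Learning, Adversarial Robustness, Minimax Rates

## 1 Introduction

A robot that learns from demonstrations must later act with corrupted sensors and under external disturbances. When a reward is available, robust reinforcement learning (RL) prepares for this by optimizing the reward against an adversary [2, 3]. An imitator has no reward to optimize.

Wang et al. [1] replace the reward with disagreement between student and expert. Their algorithm, ARIL, alternates between an attacker that increases this disagreement and a student that reduces it. Its guarantee needs an expert that is already essentially invariant to the attacks. This excludes an expert that turns left or right according to which side of an obstacle it is on. Without invariance, even the exact minimizer of the ARIL objective can lose almost all of the expert's return (Section 3.2).

The underlying question remains: *how much robustness is lost by not knowing the reward?* Inferring a reward and passing it to a robust solver does not settle it. The solver protects the value of that one reward, and the attacker can still change any aspect of behavior that the reward ignores.

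We address this by randomizing the reward. Whenever an attack changes the student's value for some reward $r$, the student adds a small multiple of $r$ to its objective, with a sign drawn at the start of each episode. A potential argument shows that large changes can occur in only a few rounds. The guarantee holds even if the attacker sees the signs.

Our contributions are as follows. (1) We reduce robust imitation of any expert to robust RL, for sensory and physical attacks. (2) We prove a matching worst-case lower bound for every nondegenerate convex symmetric reward class, and characterize the classes that admit a reduction. (3) For contractive systems with Lipschitz rewards, we obtain the optimal horizon-free rate using mixtures of ordinary maximum-entropy policies.

## 2 Related Work

**Adversarial Attacks and Defenses.** Robust RL with a known reward has been studied under disturbances [2] and corrupted observations [3, 4]. Policy smoothing [5] certifies returns in terms of the total $\ell_2$ attack budget, which is $\epsilon\sqrt H$ for $H$ attacks of size $\epsilon$. Eysenbach and Levine [6] connect maximum-entropy RL to robustness. Recent work gives sharp sample bounds for robust classification [7, 8]. Such bounds control prediction error, whose optimum can be large for a non-robust expert.

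**Robust Imitation Learning.** After [1], the closest work is that of Block et al. [9]. They imitate discontinuous experts using stabilizing controllers and test-time noise, and they also consider adversarial perturbations. Their error bounds accumulate over the horizon. Other work treats Lipschitz feedback policies [10] and mismatched or uncertain dynamics [11, 12]. We know of no earlier characterization of the loss caused by an unknown reward under attack.

**Randomized Rewards.** Our outer loop is standard apprenticeship learning [13, 14]. Smoothing an optimization problem by perturbing its objective is familiar from online learning [15, 16], and perturbed leaders have been used in learning from experts [17]. Our inner loop is a quantitative relative of *small combinations of slices* in Banach space theory [18] and their dual description by second differences [19]. The new elements are the reduction, its attack-selected perturbations and the matching bounds.

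## 3 Preliminaries

We consider a Markov decision process (MDP) with states $\mathcal S$, actions $\mathcal A$ and horizon $H$. Policies, including the expert $\pi^e$, may be randomized and history dependent.

Each episode produces an *outcome* $x\in\mathcal X$, drawn by a fixed rule from the true trajectory. Rewards are functions of the outcome. Taking $x=(h,s_h,a_h)$ at a uniformly random step $h$ gives the usual average reward per step.

Throughout, the reward class $\mathcal R\subseteq[-1,1]^{\mathcal X}$ is convex, symmetric ($\mathcal R=-\mathcal R$) and compact under pointwise convergence. We also assume that $r\mapsto\mathbb E_\mu r$ is continuous on $\mathcal R$ for each outcome law $\mu$. All our examples satisfy these conditions.

### 3.1 Sensory and Physical Attacks

At step $h$, an attack $f$ sees the history and the state $s_h$, and chooses a state $s'_h$ that is shown to the policy. Following [1], the next state is generated from $s_h$ in a *sensory* attack and from $s'_h$ in a *physical* attack. The attack class $\mathcal F$ is arbitrary, except that it contains the null attack $\mathrm{id}$.

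Write $J_r(\pi,f)=\mathbb E\,r(x)$. The *robust imitation gap* is

$$\mathrm{Gap}(\pi)=\sup_{r\in\mathcal R}\ \sup_{f\in\mathcal F}\ \big[J_r(\pi^e,\mathrm{id})-J_r(\pi,f)\big].\tag{1}$$

We compare it with the *robust regret*, in which the policy is chosen after the reward:

$$\beta=\sup_{r\in\mathcal R}\ \inf_\pi\ \sup_{f\in\mathcal F}\ \big[J_r^*-J_r(\pi,f)\big],\qquad J_r^*=\sup_{\pi,f}J_r(\pi,f).\tag{2}$$

A policy composed with a sensory attack is itself a policy, so in that case $J^*_r$ is the unattacked optimum. Taking experts that are nearly optimal for each $r$ then gives

$$\beta\le\sup_{\pi^e}\inf_\pi\mathrm{Gap}(\pi).$$

Thus small robust regret is necessary for imitating every expert under sensory attack. For physical attacks, $J_r^*$ also counts any help that an attack could give.

Our students are *mixtures*, which draw a component policy once per episode. In all upper bounds, the attacker sees the draw and may choose a different $f\in\mathcal F$ for each component. The lower bounds do not use this power.

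### 3.2 Experts That Are Not Robust

The analysis in [1] assumes $\pi^e(f(s))=\pi^e(s)$, up to a negligible error. If the state space is connected and all perturbations of size $\epsilon$ are allowed, exact invariance forces the expert to be constant. The following example shows what can happen when the assumption is dropped.

The state is $(b,u)\in\{0,1\}\times[0,1]$, with $b_1=0$ and $u$ drawn uniformly at every step. An action consists of two bits, the first of which becomes the next $b$. Divide $[0,1]$ into equal cells of width at most $\epsilon$, and let $p=H^{-1/2}$. The expert acts as follows:

- At $b=0$ it plays $(\mathbf 1[u<p],0)$.
- At $b=1$ it plays $(1,\mathbf 1[u\text{ is in the upper half of its cell}])$.

The constant action $(0,0)$ makes $pH$ expected mistakes under every sensory attack. Under the attack that reports cell midpoints, every policy errs with probability at least $1/2$ whenever $b=1$. A minimizer of worst-case expected mistakes therefore spends an expected fraction at most $2p$ of its time at $b=1$ under that attack. The expert spends at least $1-1/(pH)$.

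For the reward $r=b$, the minimizer's gap is thus at least $1-3/\sqrt H$, however small $\epsilon$ is. Theorem 5.1 gives gap $O(\sqrt\epsilon)$ on the same instance.

## 4 Reducing Robust Imitation to Robust Reinforcement Learning

Suppose a solver returns, for each reward in $\mathcal R$, a policy whose regret is at most $\beta'$ under every attack. Such a solver exists for every $\beta'>\beta$. For $\psi\in2\mathcal R$, let $\pi_\psi$ be its output on $\psi/2$.

### 4.1 Update the Policy with Fixed Reward Directions

Fix an integer $m\ge1$, a base reward $\theta\in\mathcal R$ and directions $r_1,\dots,r_j\in\mathcal R$, with $j\le m$. The mixture $\pi^{(j)}$ draws independent uniform signs $\xi_i$ and runs $\pi_{\psi_j}$, where

$$\psi_j=\theta+\frac1m\sum_{i=1}^j\xi_ir_i.\tag{3}$$

It has $2^j$ components, but running an episode requires only one solver call.

### 4.2 Update the Reward Directions with a Fixed Policy

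The *width* of a policy measures how far attacks can move its value:

$$w(\pi)=\sup_{r\in\mathcal R}\ \sup_{f,f'}\ \big[J_r(\pi,f)-J_r(\pi,f')\big].\tag{4}$$

The adversary finds a triple $(r,f,f')$ that attains $w(\pi^{(j)})$ to within $\epsilon_{rl}$. Its reward becomes $r_{j+1}$. This step does not involve the expert.

### 4.3 Algorithm

The expert enters only through a continuous linear estimate $r\mapsto\hat J_r$ of its unattacked values.

**Algorithm 1: Imitation with randomized rewards**

**Input:** solver, estimate $\hat J$, integers $m$ and $T$, online linear learner on $\mathcal R$.

1. For $t=1,\dots,T$:
   - Receive a base reward $\theta_t$ from the learner.
   - For $j=0,\dots,m-1$, form $\pi^{(j)}$ by (3) and obtain $r_{j+1}$ by (4).
   - Let $\bar\pi_{\theta_t}$ be the uniform mixture of $\pi^{(0)},\dots,\pi^{(m-1)}$.
   - Give the learner the payoff $g_t(r)=\hat J_r-J_r(\bar\pi_{\theta_t},\mathrm{id})$.
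2. Output the uniform mixture $\hat\pi$ of $\bar\pi_{\theta_1},\dots,\bar\pi_{\theta_T}$.

The learner's regret is $\mathrm{Reg}_T=\max_r\sum_tg_t(r)-\sum_tg_t(\theta_t)$.

### 4.4 Analysis

Define

$$\mathfrak R_m=\sup_{r_1,\dots,r_m\in\mathcal R}\mathbb E_\xi\sup_{x\in\mathcal X}\frac1m\sum_{j=1}^m\xi_jr_j(x),\qquad\Gamma(\beta)=\inf_{m\ge1}\{\mathfrak R_m+m\beta\}.\tag{5}$$

The first quantity is the usual Rademacher complexity with the roles of functions and points exchanged.

**Theorem 4.1 (Reduction).** *For every MDP, attack class and expert,*

$$\inf_\pi\mathrm{Gap}(\pi)\le6\,\Gamma(\beta).$$

*Moreover, if $|\hat J_r-J_r(\pi^e,\mathrm{id})|\le\delta$ for all $r\in\mathcal R$, then Algorithm 1 satisfies*

$$\mathrm{Gap}(\hat\pi)\le3\mathfrak R_m+(4m+2)\beta'+\epsilon_{rl}+2\delta+\mathrm{Reg}_T/T.$$

Unattacked offline demonstrations suffice to form $\hat J$. One option is the empirical mean. Another applies when $\pi^e$ belongs to a finite class $\Pi$. With $M$ demonstrations, log-loss behavior cloning estimates the trajectory law to squared Hellinger error $O(\log(|\Pi|/p)/M)$ with probability $1-p$ [20]. The cloned policy's unattacked values then give $\delta=O(\sqrt{\log(|\Pi|/p)/M})$. The clone need not be robust.

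For the converse, fix $\mathcal R$. Let $G(\beta)$ be the supremum of $\inf_\pi\mathrm{Gap}(\pi)$ over all MDPs, outcome rules, attack classes and experts with robust regret at most $\beta$.

For $c\in(0,1]$, call $\mathcal R$ *$c$-nondegenerate* if there are $r_0,r'\in\mathcal R$ and outcomes $x_\pm,y_\pm$ with

$$r_0(x_+)-r_0(x_-)=2c,\qquad r'(x_+)=r'(x_-),\qquad r'(y_+)-r'(y_-)=2c.$$

Any class spanning at least two dimensions modulo constants has this property for some $c$. To see this, take a nonconstant $r_0$, subtract a suitable multiple of it from an independent reward, and rescale.

**Theorem 4.2 (Optimality).** *If $\mathcal R$ is $c$-nondegenerate and $0<\beta<c$, then*

$$\frac{c^3}{864}\,\Gamma(\beta)\le G(\beta)\le6\,\Gamma(\beta).$$

*The lower bound holds in a finite two-step MDP, with sensory attacks that alter at most one bit, even if the student knows the expert exactly.*

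**Corollary 4.3.** *$G(\beta)\to0$ as $\beta\to0$ if and only if $\mathcal R$ has finite fat-shattering dimension at every positive scale.*

This is the condition that characterizes distribution-free uniform convergence [21]. So the reduction exists for exactly those classes whose values can be estimated uniformly by empirical means.

Table 1 gives examples. The cube root is unavoidable even for linear rewards in two dimensions. Proofs are in Appendices A and B.

**Table 1:** Optimal gap for $0<\beta<1/2$, up to absolute constants and truncation at $1$.

| Reward class | $G(\beta)$ |
|---|---|
| All $[-1,1]$-valued rewards on $N\ge3$ outcomes | $(\beta\log N)^{1/3}$ |
| Linear rewards of norm at most $1$ on a Hilbert unit ball of dimension at least $2$ | $\beta^{1/3}$ |
| Symmetric convex hull of a finite $\pm1$-valued class of dual VC dimension $d\ge2$ | $(d\beta)^{1/3}$ |
| $[-1,1]$-valued $1$-Lipschitz rewards on an $n$-dimensional unit ball | $(n\beta)^{1/3}$ |

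## 5 Contractive Systems

We now give a setting in which no assumption on robust regret is needed. Let $\mathcal S$ be a compact subset of the unit ball of an $n$-dimensional normed space. The dynamics are $s_{h+1}=g_h(s_h,a_h,w_h)$, where $w_h$ is fresh independent noise. Assume that for some $\rho\in[0,1)$,

$$\mathbb E_w\|g_h(s,a,w)-g_h(\tilde s,a,w)\|^2\le\rho^2\|s-\tilde s\|^2\quad\text{for all }h,s,\tilde s,a.\tag{6}$$

This condition concerns the plant alone. The expert's closed loop may be discontinuous and arbitrarily sensitive.

Returns are averaged over the horizon. The reward class consists of all time-varying $r_h(s,a)\in[-1,1]$ that are $1$-Lipschitz in $s$. Attacks may be sensory or physical, and satisfy $\|s'_h-s_h\|\le\epsilon\le1$ at every step.

### 5.1 Upper Bound for Both Attacks

**Theorem 5.1.** *Assume (6), let $\mathcal A$ be finite, and put $D=n+\log|\mathcal A|$. For every expert and horizon, some finite mixture $\pi$ of maximum-entropy policies of the unattacked MDP satisfies*

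$$\mathrm{Gap}(\pi)\le\frac{C\sqrt{D\epsilon}}{1-\rho},$$

*where $C$ is an absolute constant.*

*The same bound holds with $D=n\log(3/\epsilon)$ if $\mathcal A$ is a compact subset of an $n$-dimensional unit ball and the rewards and dynamics are also $1$-Lipschitz in $a$. In that case the policies act on a finite net of $\mathcal A$.*

The exponent improves on the cube root because an attack of size $\epsilon$ costs a maximum-entropy policy only order $\epsilon^2$ in its regularized objective.

### 5.2 Matching Lower Bound

**Theorem 5.2.** *For all $n$, $H$ and $\epsilon$, there are a norm, a system satisfying (6) with $\rho=0$ and $2^n$ actions, and a deterministic expert such that every student has*

$$\mathrm{Gap}(\pi)\ge\tfrac14\min\{1,\sqrt{2n\epsilon}\}.$$

*This holds for either type of attack.*

For fixed $\rho$ and $2^n$ actions, the minimax gap over norms, systems and experts is therefore $\Theta(\min\{1,\sqrt{n\epsilon}\})$ at every horizon. Both theorems are proved in Appendix C.

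## 6 Conclusion

Robust imitation does not require a robust expert. If every reward in a learnable class can be optimized robustly, then every expert can be imitated robustly, and $\Gamma(\beta)$ is the optimal worst-case rate for nondegenerate classes. Our guarantees concern expected return and use knowledge of the environment. As in [1], the adversary step is an optimization oracle, and we make no claim about its running time.

## A Proof of Theorem 4.1

We prove a lemma that allows a regularization bonus, so that it also applies in Section 5.

Let $\Omega$ be a set of *runs* containing $(\pi_\psi,f)$ for all $\psi\in2\mathcal R$ and $f\in\mathcal F$. Each run $\omega$ has an outcome law, with values $J_r(\omega)$, and a bonus $b(\omega)\in[0,\kappa]$. On the span of $\mathcal R$, define the convex function

$$U(\psi)=\sup_{\omega\in\Omega}\,[J_\psi(\omega)+b(\omega)].$$

**Lemma A.1.** *Suppose that:*

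1. *$J_\psi(\pi_\psi,f)+b(\pi_\psi,f)\ge U(\psi)-\alpha$ for all $\psi\in2\mathcal R$ and $f\in\mathcal F$;*
2. *$\mathbb E_\xi\sup_\omega\frac1m\sum_{j=1}^m\xi_jJ_{r_j}(\omega)\le R$ for all $r_1,\dots,r_m\in\mathcal R$;*
3. *$\hat J_\theta\le U(\theta)+\delta$ for all $\theta\in\mathcal R$.*

*Put $\Delta=3R+(2m+1)\alpha+\kappa+\delta$. Then Algorithm 1 satisfies*

$$\sup_{r,f}\,[\hat J_r-J_r(\hat\pi,f)]\le\Delta+\epsilon_{rl}+\mathrm{Reg}_T/T.$$

*Also, for every $\eta>0$, some finite mixture of the $\pi_\psi$ satisfies this inequality with right side $\Delta+\eta$.*

*Proof.* **Width.** Fix $\theta$. Each direction is chosen against a whole mixture, so the directions do not depend on the realized signs.

Let $(r_{j+1},f,f')$ be the adversary's answer to $\pi^{(j)}$. Write $f_\xi$ and $f'_\xi$ for its attacks on the component with signs $\xi$. By the definition of $U$ and condition 1,

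$$\begin{aligned}
U(\psi_j+r_{j+1}/m)&\ge U(\psi_j)-\alpha+\tfrac1mJ_{r_{j+1}}(\pi_{\psi_j},f_\xi),\\
U(\psi_j-r_{j+1}/m)&\ge U(\psi_j)-\alpha-\tfrac1mJ_{r_{j+1}}(\pi_{\psi_j},f'_\xi).
\end{aligned}$$

Average the two inequalities and take the expectation over the signs:

$$\mathbb E\,U(\psi_{j+1})\ge\mathbb E\,U(\psi_j)-\alpha+\frac{w(\pi^{(j)})-\epsilon_{rl}}{2m}.\tag{7}$$

On the other hand, $U(\psi_m)\le U(\theta)+\sup_\omega J_{\psi_m-\theta}(\omega)$. Condition 2 therefore gives $\mathbb E\,U(\psi_m)\le U(\theta)+R$.

Sum (7) over $j=0,\dots,m-1$. The width of a mixture is at most the average width of its components, so

$$w(\bar\pi_\theta)\le2R+2m\alpha+\epsilon_{rl}.\tag{8}$$

**Value for the base reward.** By condition 1 and $b\le\kappa$,

$$J_\theta(\pi_{\psi_j},\mathrm{id})\ge U(\psi_j)-\alpha-\kappa-\sup_\omega J_{\psi_j-\theta}(\omega).$$

Jensen's inequality gives $\mathbb E\,U(\psi_j)\ge U(\theta)$. The expected supremum is at most $R$, by condition 2 with the last $m-j$ directions set to zero. Averaging over $j$ and using condition 3,

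$$\hat J_\theta-J_\theta(\bar\pi_\theta,\mathrm{id})\le R+\alpha+\kappa+\delta.\tag{9}$$

**Combining base rewards.** Inequality (9) bounds each $g_t(\theta_t)$. Hence, for every $r$,

$$\hat J_r-J_r(\hat\pi,\mathrm{id})\le R+\alpha+\kappa+\delta+\mathrm{Reg}_T/T.$$

Replacing $\mathrm{id}$ by any attack adds at most $w(\hat\pi)$, which obeys the bound in (8). This proves the first claim.

For the second claim, consider the payoff $\hat J_r-J_r(\pi,\mathrm{id})$, where $\pi$ ranges over finite mixtures of the $\bar\pi_\theta$. It is affine in both arguments and continuous in $r$ on the compact convex set $\mathcal R$. Under these conditions the minimax theorem [23] gives $\inf_\pi\max_r=\max_r\inf_\pi$. By (9), this value is at most $R+\alpha+\kappa+\delta$. Take $\epsilon_{rl}=\eta/2$, choose a mixture within $\eta/2$ of the infimum, and add (8). ∎

To prove Theorem 4.1, let $\Omega$ consist of all pairs $(\pi,f)$ and set $b=0$, so that $U(\psi)=J^*_\psi$. The three conditions hold with $\alpha=2\beta'$, $R=\mathfrak R_m$ and $\kappa=0$. Replacing $\hat J$ by the expert's true value costs a further $\delta$. This proves the bound for Algorithm 1.

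Finally, apply the second claim with the exact expert values, and let $\eta\downarrow0$ and $\beta'\downarrow\beta$. For every $m$,

$$\inf_\pi\mathrm{Gap}(\pi)\le3\mathfrak R_m+(4m+2)\beta\le6(\mathfrak R_m+m\beta).\qquad∎$$

## B Proofs of Theorem 4.2 and Corollary 4.3

The upper bound is Theorem 4.1. For the lower bound, we build a system in which the student may protect one third of its sensors. A student that knows the reward can protect the important ones, but no choice serves all rewards.

**Choosing the size.** Let $\mathcal R'=\{r\in\mathcal R:r(x_+)=r(x_-)\}$, and let $\mathfrak R'_m$ be its complexity as in (5). Put $e_m=\mathbb E|\xi_1+\dots+\xi_m|/m$. Repeating $r'$ a total of $m$ times shows that $\mathfrak R'_m\ge ce_m$.

Every $r\in\mathcal R$ can be written as $(2/c)\tilde r+\lambda r_0$ with $\tilde r\in\mathcal R'$ and $|\lambda|\le1/c$. Indeed, take $\lambda=(r(x_+)-r(x_-))/(2c)$ and use convexity and symmetry. Consequently,

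$$\mathfrak R_m\le\frac2c\mathfrak R'_m+\frac{e_m}c\le\frac3{c^2}\mathfrak R'_m.$$

Let $k$ be the smallest positive integer with $\mathfrak R'_k\le k\beta$, and write $R=\mathfrak R'_k>0$. Since $\mathfrak R'_1\ge c>\beta$, we have $k\ge2$. Padding with a zero reward gives $(k-1)\mathfrak R'_{k-1}\le kR$. Thus $(k-1)\beta<\mathfrak R'_{k-1}\le2R$, and

$$\Gamma(\beta)\le\frac3{c^2}\big(\mathfrak R'_{k-1}+(k-1)\beta\big)\le\frac{12R}{c^2}.\tag{10}$$

It remains to construct an instance with robust regret at most $R/k\le\beta$ and gap at least $cR/72$.

**The instance.** Choose $v_1,\dots,v_k\in\mathcal R'$ and outcomes $x_\xi$, for $\xi\in\{\pm1\}^k$, such that

$$\mathbb E_\xi\frac1k\sum_{i=1}^k\xi_iv_i(x_\xi)\ge\frac56R.\tag{11}$$

List each $v_i$ three times to obtain $r_1,\dots,r_{3k}$, and define

$$\Phi(u,x)=\frac1{3k}\sum_{j=1}^{3k}u_jr_j(x).$$

At step 1, the agent selects a set $B\subset[3k]$ of size $k$. The next state is $(B,u)$, with $u$ uniform on $\{\pm1\}^{3k}$. At step 2, the agent selects $x$ among the $x_\xi$. The outcome is $x$ with probability $c/3$, and is $x_\pm$ with probabilities

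$$\frac{1-c/3}2\pm\frac{\Phi(u,x)-r_0(x)}6.$$

These are nonnegative because $|\Phi-r_0|\le2$.

Put $\lambda_r=(r(x_+)-r(x_-))/6$, so that $|\lambda_r|\le1/3$. Up to a constant depending only on $r$, the conditional expected reward is

$$\frac c3r(x)-\lambda_rr_0(x)+\lambda_r\Phi(u,x).\tag{12}$$

This equals $(c/3)\Phi(u,x)$ for $r=r_0$, and $(c/3)r(x)$ for $r\in\mathcal R'$.

Besides $\mathrm{id}$, the attacks are $f_{j,+}$ and $f_{j,-}$ for $j\in[3k]$. They overwrite the observed bit $u_j$ with $+1$ or $-1$, unless $j\in B$.

A deterministic policy amounts to a set $B$ and a map $a$ from observed bits to second-step actions. Define $I_j(a)=\mathbb E[u_jr_j(a(u))]$. By symmetry of $\mathcal R'$ and the definition of $R$,

$$\sum_{j\in K}|I_j(a)|\le kR\qquad\text{whenever }|K|=k.\tag{13}$$

**The robust regret is small.** Given $r$, choose $a$ to maximize the unattacked value, which does not depend on $B$. Let $B$ contain the $k$ indices with the largest $|I_j(a)|$. By (13), $|I_j(a)|\le R$ for $j\notin B$.

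Attacks on indices in $B$ have no effect. For $j\notin B$, choose between $f_{j,+}$ and $f_{j,-}$ uniformly. The observed vector is then uniform, agrees with $u$ outside coordinate $j$, and is independent of $u_j$. By (12), the average of the two attacked values is

$$J_r^*-\frac{\lambda_rI_j(a)}{3k}.$$

Each of the two values is at most $J^*_r$. Each is therefore at least $J_r^*-2|\lambda_r|R/(3k)\ge J_r^*-R/k$.

**The imitation gap is large.** The expert chooses any $B$, lets $\xi_i$ be the majority of the three bits attached to $v_i$, and plays $x_\xi$. Given $\xi$, each of those bits has mean $\xi_i/2$. By (11), the expert achieves $\mathbb E\Phi\ge5R/12$.

Any student is a distribution over pairs $(B,a)$. Let its gap be $\gamma$. Since $\mathcal R$ is symmetric, its value under every attack is within $\gamma$ of the expert's, for every reward. Using $r_0$ without attack,

$$\frac1{3k}\,\mathbb E\sum_jI_j(a)\ge\frac{5R}{12}-\frac{3\gamma}c.\tag{14}$$

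For the reward $r_j$, the student's values under $f_{j,+}$ and $f_{j,-}$ differ by $(2c/3)\,\mathbb E[\mathbf 1_{j\notin B}I_j(a)]$. This difference is at most $2\gamma$. Summing over $j$, and bounding the indices in $B$ by (13),

$$\frac1{3k}\,\mathbb E\sum_jI_j(a)\le\frac R3+\frac{3\gamma}c.\tag{15}$$

Together, (14) and (15) give $\gamma\ge cR/72$. With (10), this proves Theorem 4.2. ∎

**Proof of Corollary 4.3.** We have $\lim_{\beta\downarrow0}\Gamma(\beta)=\inf_m\mathfrak R_m$. A bounded class has finite fat-shattering dimension at every scale exactly when its dual class does [22, Corollary 3.8].

If this condition holds, then $\mathfrak R_m\to0$ by [21] applied to the dual class, and Theorem 4.1 gives $G(\beta)\to0$.

Otherwise, outcomes shatter arbitrarily many rewards with some fixed margin $t>0$. Then $\mathfrak R_m\ge t$ for all $m$. Such a class is infinite-dimensional and hence nondegenerate, so Theorem 4.2 keeps $G$ bounded away from zero. ∎

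**The rates in Table 1.** Each class is $1/2$-nondegenerate and has $\mathfrak R_m\asymp\min\{1,\sqrt{D/m}\}$, with $D=\log N$, $1$, $d$ and $n$, respectively. Optimizing over $m$ gives the table.

The upper estimates on $\mathfrak R_m$ follow, in order, from the sub-Gaussian maximal inequality, Cauchy–Schwarz, the VC bound and Dudley's inequality [24].

For the lower estimates, each class contains $\Omega(D)$ rewards that are shattered with constant margin. Repeat them equally often and apply Khintchine's inequality. In the Lipschitz case, the unit ball contains $2^n$ points at mutual distance at least $1/2$. Every assignment of values $\pm1/4$ to these points extends to a reward in the class.

## C Proofs for Contractive Systems

### C.1 Proof of Theorem 5.1

Put $L=1/(1-\rho)$ and $\nu=L^2\epsilon$. We may assume $D\nu\le1$, since every gap is at most $2$. We first treat finite $\mathcal A$.

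**An unattacked copy.** Alongside an attacked episode, define $\tilde s_1=s_1$ and $\tilde s_{h+1}=g_h(\tilde s_h,a_h,w_h)$, using the same actions and noise.

For a sensory attack, $\tilde s_h=s_h$. For a physical attack, let $d_h=(\mathbb E\|s'_h-\tilde s_h\|^2)^{1/2}$. Then $d_1\le\epsilon$, and (6) gives $d_{h+1}\le\epsilon+\rho d_h$. In both cases,

$$\mathbb E\|s'_h-\tilde s_h\|^2\le L^2\epsilon^2,\qquad\mathbb E\|s_h-\tilde s_h\|\le L\epsilon.\tag{16}$$

Evaluating rewards on the copy changes any value by at most $L\epsilon$. We apply Lemma A.1 to these copied values.

Let $\Omega$ be the set of causal controls of the unattacked system. Such a control has a filtration $(\mathcal G_h)$ in which $\tilde s_h$ is $\mathcal G_h$-measurable and $w_h$ is independent of $(\mathcal G_h,a_h)$. The copy of any attacked episode is of this form.

Write $q_h$ for the law of $a_h$ given $\mathcal G_h$. For a temperature $\tau>0$, use the Shannon entropy bonus

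$$b=\frac\tau H\sum_h\mathbb E\,\mathrm{Ent}(q_h),\qquad\kappa=\tau\log|\mathcal A|.$$

**Condition 1.** For $\psi\in2\mathcal R$, define $\pi_\psi$ by the soft Bellman recursion [25], starting from $V_{H+1}=0$:

$$\begin{aligned}
Q_h(s,a)&=\psi(h,s,a)+\mathbb E_wV_{h+1}(g_h(s,a,w)),\\
V_h(s)&=\tau\log\sum_ae^{Q_h(s,a)/\tau},\\
\pi_{\psi,h}(a\mid s)&=e^{(Q_h(s,a)-V_h(s))/\tau}.
\end{aligned}$$

For any action law $q$,

$$\mathbb E_{a\sim q}Q_h(s,a)+\tau\,\mathrm{Ent}(q)=V_h(s)-\tau\,\mathrm{KL}\big(q\,\|\,\pi_{\psi,h}(\cdot\mid s)\big).$$

Telescoping shows that $U(\psi)=\mathbb EV_1(s_1)/H$, and that every run satisfies

$$J_\psi(\omega)+b(\omega)=U(\psi)-\frac\tau H\sum_h\mathbb E\,\mathrm{KL}\big(q_h\,\|\,\pi_{\psi,h}(\cdot\mid\tilde s_h)\big).\tag{17}$$

By (6) and backward induction, $Q_h(\cdot,a)$ and $V_h$ are $2L$-Lipschitz.

If $q\propto pe^\phi$ and $\phi$ takes values in an interval of length $\ell$, then Hoeffding's lemma gives

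$$\mathrm{KL}(q\|p)=\mathbb E_q\phi+\log\mathbb E_qe^{-\phi}\le\ell^2/8.$$

In the run $(\pi_\psi,f)$ we have $q_h=\pi_{\psi,h}(\cdot\mid s'_h)$, so we may take $\ell=4L\|s'_h-\tilde s_h\|/\tau$. By (16) and (17), condition 1 holds with

$$\alpha=2L^4\epsilon^2/\tau=2\nu^2/\tau.$$

**Condition 2.** For fixed $h$, the centered process $\frac1m\sum_j\xi_jr_j(h,s,a)$ has sub-Gaussian increments in the metric

$$m^{-1/2}\big(\|s-\tilde s\|+2\cdot\mathbf 1[a\ne\tilde a]\big).$$

Before scaling by $m^{-1/2}$, the covering number at radius $t\le1$ is at most $|\mathcal A|(3/t)^n$. Dudley's inequality bounds the expected supremum by $C_0\sqrt{D/m}$, for an absolute constant $C_0$. The value of a run is at most the average over $h$ of these suprema. Hence $R=C_0\sqrt{D/m}$ is admissible.

**Conclusion.** With the exact expert values, condition 3 holds with $\delta=0$. Choose $m=\lceil1/\nu\rceil\le2/\nu$, $\tau=\sqrt{\nu/D}$ and $\eta=\nu$. Lemma A.1 and (16) give

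$$\mathrm{Gap}(\pi)\le3C_0\sqrt{D\nu}+\frac{12\nu}\tau+\tau D+\nu+L\epsilon\le(3C_0+15)\sqrt{D\nu}.$$

**Continuous actions.** Restrict the student to an $\epsilon$-net of $\mathcal A$ of size at most $(3/\epsilon)^n$. Consider the causal control that simulates the expert with the same noise and rounds its actions to the net.

Its root-mean-square distance from the expert's state satisfies $d_{h+1}\le\rho d_h+\epsilon$, and so is at most $L\epsilon$. Condition 3 therefore holds with $\delta=(L+1)\epsilon\le2\nu$. The rest of the proof is unchanged. ∎

### C.2 Proof of Theorem 5.2

Let $\sigma=\min\{1,\sqrt{2n\epsilon}\}$. Take $\mathcal S=[-1,1]^n$ with norm $\|s\|=\sigma\|s\|_1/n$, and $\mathcal A=\{\pm1\}^n$. States are drawn independently and uniformly, so $\rho=0$ and the two types of attack coincide. The expert plays the coordinatewise sign of the state.

Fix a student. Write $\mathbb E_0$ for expectation without attack, and let

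$$Z=\frac1{nH}\sum_h\mathbb E_0\langle s_h,a_h\rangle.$$

The reward $\sigma\langle s,a\rangle/n$ belongs to the class and gives the expert value $\sigma/2$. Therefore

$$\mathrm{Gap}(\pi)\ge\sigma(1/2-Z).\tag{18}$$

Next fix coordinates $i_h\in[n]$ and signs $\zeta_h$. At step $h$, the attack replaces coordinate $i_h$ by the unique $z\in[-1,1]$ satisfying

$$z+\sigma\zeta_h(z^2-1)/2=s_{h,i_h}.$$

This perturbation has norm at most $\sigma^2/(2n)\le\epsilon$. The observed states are independent, with densities $1+\sigma\zeta_hs'_{h,i_h}$ relative to the uniform law.

Pair this attack with the reward $r_h(s,a)=-\zeta_ha_{i_h}$, for which the expert has value zero. By a change of measure, the student's shortfall is

$$\frac1H\sum_h\mathbb E_0\Big[\zeta_ha_{h,i_h}\prod_{t=1}^H(1+\sigma\zeta_ts_{t,i_t})\Big].$$

Its average over independent uniform choices of all $i_t$ and $\zeta_t$ is $\sigma Z$. Some fixed choice therefore gives $\mathrm{Gap}(\pi)\ge\sigma Z$. Adding this to (18) yields $\mathrm{Gap}(\pi)\ge\sigma/4$. ∎
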